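# The Approximation Threshold of Two-Stage Stochastic Network Design

Claude

*Autonomous unpublished manuscript*

We determine the approximability of *single-cable single-sink network design* in the two-stage stochastic model with finitely many scenarios. Gupta, Ravi, and Sinha gave a constant-factor algorithm for the version with monotone routes, and asked whether some near-optimal solution always has a tree as its first stage. For the unrestricted problem on $n$ vertices we give an $O(\log n/\log\log n)$-approximation. We prove that this ratio is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log\log n)})$. If routing costs fall by at most a fixed factor $\rho\ge1$ between the stages, the best ratio is $\Theta(\rho)$ unless $\mathrm P=\mathrm{NP}$. The question about trees has a negative answer: the worst-case loss is $\Theta(\rho)$, and as a function of $n$ it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. The approximation thresholds also hold for meeting budgets on the first stage and on each scenario.

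*Key words:* stochastic optimization; network design; buy-at-bulk; hardness of approximation; LP rounding; spanners

## 1. Introduction

A planner lays cable today, knowing only a distribution over tomorrow's clients. When the clients appear, more cable can be laid, and each client sends its traffic to a central root. Every cable has a building cost and a routing cost, both proportional to its length. Tomorrow's cable may be more expensive to build. It may also be cheaper to operate, for instance because technology has improved.

Gupta, Ravi, and Sinha [15] introduced this *stochastic network design* problem. They obtained a 72.435-approximation relative to the best *monotone* solution, in which every route uses second-stage cable first and first-stage cable afterwards. The first stage of such a solution can be taken to be a tree. Without routing costs, they showed that monotonicity loses only a factor of two. With routing costs, they left open whether a near-optimal solution with a first-stage tree exists [15, §4.2]. Their work therefore does not decide how well the problem itself can be approximated.

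### 1.1. Approximation thresholds

A constant factor would be the natural guess. One is known when there is no uncertainty (Salman et al. [23]), and when there are no routing costs (Gupta et al. [14, 15]). Moreover, the problem has a single sink, and all its costs are multiples of a single metric.

We show that the threshold is instead $\Theta(\log n/\log\log n)$, assuming $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{O(\log\log n)})$. When the later cable is cheaper to operate, each scenario builds its own backbone, and the first-stage network serves as an access network for it. The first stage must then offer short paths to many different destinations.

## 2. Overview

### 2.1. Problem definitions

We are given a connected undirected graph $G=(V,E)$ with $n$ vertices, lengths $c\ge0$, and a root $r$. Let $d$ be its shortest-path metric. The first-stage cable has a building multiplier $\sigma_0$ and a routing multiplier $\delta_0$. Scenario $k\in\{1,\dots,m\}$ has a probability $p_k$, a terminal set $S_k$, and a cable with multipliers $\sigma_k,\delta_k$. All multipliers are nonnegative.

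A solution installs first-stage cable on an edge set $E_0$. In scenario $k$ it installs second-stage cable on a set $E_k$ and routes each $t\in S_k$ to $r$ along installed cables. If this route uses lengths $L^0_{k,t}$ and $L^1_{k,t}$ of the two cables, then

$$\mathrm{cost}_0=\sigma_0c(E_0),\qquad \mathrm{cost}_k=\sigma_kc(E_k)+\sum_{t\in S_k}\bigl(\delta_0L^0_{k,t}+\delta_kL^1_{k,t}\bigr).$$

The objective is $\mathrm{cost}_0+\sum_kp_k\,\mathrm{cost}_k$, and its minimum is OPT. This is the integer program (19)–(25) of [15] without the monotonicity constraint (22).

Replacing $G$ by its metric closure does not change OPT, since each edge of the closure can be replaced by a shortest path. As in [15], first-stage trees may use edges of the closure.

Let $\rho\in[1,\infty]$ be the largest ratio $\delta_0/\delta_k$ over scenarios with $\delta_k<\delta_0$. If there is no such scenario, let $\rho=1$.

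### 2.2. Overview of results and algorithms

Section 3 answers the question about trees. For each integer $\ell\ge2$, it gives an instance with $\rho=\ell$ and $n=\ell^{O(\ell)}$ on which every acyclic first stage loses a factor $\Omega(\ell)$.

Section 4 proves our main result, that the same factor is a computational barrier even when cycles are allowed (Theorem 4.2). The hard instances have equally likely scenarios, all with the same cable. The reduction needs a graph of small degree in which each scenario has many alternative cheap solutions, while most short walks that leave a scenario's subgraph cannot return to it. We obtain one from a random lift over $\mathbb F_q^3$. Edges move along lines, scenarios occupy planes, and no three edge directions are coplanar.

Section 5 gives deterministic algorithms with ratios $O(\log n/\log\log n)$ and $O(\rho)$. The second produces a monotone solution with a first-stage tree. Thus the restriction in [15] costs only a constant factor whenever routing costs do not fall. Section 6 treats budgets.

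### 2.3. Related work

Superconstant hardness is known for stochastic Steiner problems in which the metric changes between stages (Ravi and Sinha [21], Gupta et al. [13]). It is also known for single-sink design with unrelated building and routing metrics (Chuzhoy et al. [5]); see Gholami and Hajiaghayi [10] for recent work on nonuniform costs. These results rely on having more than one metric.

For one metric and many sinks, Awerbuch and Azar [3] gave an algorithm whose ratio is $O(\log n)$ with the embedding of Fakcharoenphol et al. [8]. Andrews [1] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. From his work we take the plan of combining a two-prover system with a random graph in which unintended routes are long. Our use of many pairwise-disagreeing provers follows Feige [9], and our hash function plays the role of the smoothness of Khot [18].

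Gaps between trees and general networks, based on girth and expansion, appear for other problems in Goyal et al. [11] and Guruganesh et al. [16]. Light spanners were applied to deterministic single-cable design by Mansour and Peleg [20]. Our algorithm combines them with the rounding of [15] and the shortcutting method of Khuller et al. [19].

## 3. Tree solutions

We begin with the unconditional lower bound, which shows the mechanism behind the reduction.

**Theorem 3.1.** *For every integer $\ell\ge2$ there is an instance with $\rho=\ell$, $n=\ell^{O(\ell)}$, and $\mathrm{OPT}\le4$, in which every solution whose first stage is a forest costs at least $\ell/8$.*

*Proof.* Let $D=\ell^2$. Take a $D$-regular bipartite graph $Y$ with sides $A,B$, girth greater than $4\ell+1$, and $D^{O(\ell)}$ vertices. The bipartite double cover of a graph of Erdős and Sachs [7] will do. Give its edges length 1, and join each $b\in B$ to $r$ by an edge of length $\ell$.

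There is one equally likely scenario for each $b\in B$. Its terminals are the set $\Gamma(b)$ of neighbors of $b$ in $Y$. Put

$$\sigma_0=1/|E(Y)|,\quad \delta_0=1/D,\quad \sigma_b=\ell/D,\quad \delta_b=1/(\ell D).$$

Buying $Y$ first, and the edge $br$ in scenario $b$, costs $1+1+2=4$.

Now let $E_0$ be a forest in the metric closure, and put $L=\ell/2$. Root each of its trees, regard edges as continuous segments, and let $h$ denote depth. To $a\in A$ assign the number $j=\lfloor h(a)/L\rfloor$ and its ancestor point at depth $\max\{0,(j-1)L\}$. Vertices assigned the same pair form a *cluster*. Clusters have two properties.

(i) Two vertices in one cluster are at forest distance less than $4L=2\ell$.

(ii) The vertices at forest distance less than $L$ from any vertex $w$ meet at most three clusters. Indeed, they have at most three values of $j$. Each such vertex $a$ shares with $w$ an ancestor of depth greater than $h(a)-L\ge(j-1)L$, so $j$ and $w$ determine its cluster.

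By (i), a cluster $C$ has diameter less than $2\ell$ in $Y$, since paths through $r$ are longer. By the girth assumption, the edges of $Y$ at $C$ form a forest. Hence $D|C|\le|C|+|\Gamma(C)|$. Summing over clusters and using $|A|=|B|$, we find that $\Gamma(b)$ meets at least $D-1$ clusters on average.

In scenario $b$, choose one terminal from each such cluster. If it uses length at least $L$ of first-stage cable, it pays at least $\ell/(2D)$. Otherwise it enters a second-stage edge within forest distance less than $L$. Each second-stage edge costs at least $\ell/D$, and by (ii) it serves at most six chosen terminals in this way. The expected cost is therefore at least $(D-1)\ell/(6D)\ge\ell/8$. □

## 4. Hardness of approximation

### 4.1. Preliminaries

A *label cover* instance is a $\Delta$-regular bipartite graph with sides $U,W$, together with a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge. A labeling $\lambda$ satisfies $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$. The *value* is the largest fraction of edges satisfied by one labeling.

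**Theorem 4.1** (Arora et al. [2], Raz [22]). *For $0<\eta\le1/2$, a 3SAT formula of size $n_0$ can be converted in time $n_0^{O(\log(1/\eta))}$ into a label cover instance with $\Delta,|\Sigma|,|\Sigma'|\le\eta^{-O(1)}$. Its value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.*

For the regular form, repeat the clause-variable game of 3SAT-5 (Feige [9]) $j$ times. Then make $3^j$ copies of each clause tuple and $5^j$ copies of each variable tuple. Copying preserves the value.

Suppose the value is at most $\eta$. Let $w\in W$ be uniform, and let $u,u'$ be independent uniform neighbors of $w$. Then for any $\lambda,\lambda':U\to\Sigma$,

$$\Pr\bigl[\pi_{uw}(\lambda(u))=\pi_{u'w}(\lambda'(u'))\bigr]\le\eta. \tag{1}$$

To see this, label each $w$ by $\pi_{u'w}(\lambda'(u'))$ for a random neighbor $u'$.

**Parameters.** Fix an integer $\ell\ge2$ and put

$$H=40\ell^2,\qquad N=\ell^2H,\qquad \eta=1/(80N^2\ell^2).$$

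Apply Theorem 4.1, and decompose the resulting graph into perfect matchings $g_0,\dots,g_{\Delta-1}:U\to W$. Let $P$ be the least prime with $P\ge\max\{\Delta,N,|\Sigma|\}$, and identify $[N]$ and $\Sigma$ with subsets of $\mathbb F_P$.

Let $\Theta$ be the set of the $P^2$ affine functions on $\mathbb F_P$, with values read in $\{0,\dots,P-1\}$. For $\theta\in\Theta$, $\nu\in[N]$, and $\alpha\in\Sigma$, define

$$g_{\theta,\nu}=g_{\theta(\nu)\bmod\Delta},\qquad h_\theta(\alpha)=\theta(\alpha)\bmod H.$$

A uniform $\theta$ has pairwise independent uniform values, which gives two facts.

**(F1)** For $\nu\ne\nu'$, the pair $(g_{\theta,\nu},g_{\theta,\nu'})$ takes each value with probability at most $4/\Delta^2$.

**(F2)** For $\alpha\ne\alpha'$, we have $\Pr[h_\theta(\alpha)=h_\theta(\alpha')]\le2/H$.

Finally, put

$$\epsilon=1/(20N|\Sigma|^2),\qquad J=8/\epsilon^2,\qquad M=P^2J,$$

and let $q$ be the least prime with $q\ge100\ell^3(2M)^\ell$. Thus $M=\ell^{O(1)}$ and $q=\ell^{O(\ell)}$.

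### 4.2. The template

Edges will belong to $2M$ *classes*. There are $M$ source classes $i$, and $M$ collector classes $\mu=(\theta,j)\in\Theta\times[J]$. Identify the classes with distinct elements of $\mathbb F_q$, and give class $\kappa$ the direction

$$v_\kappa=(1,\kappa,\kappa^2)\in\Phi:=\mathbb F_q^3.$$

Any three of these directions are linearly independent.

A *type* is a pair $a=(\nu,\alpha)\in[N]\times\Sigma$. A *template* specifies, for each type $a$ and class $\kappa$, a permutation $\psi_{a,\kappa}$ of $\Phi$ that maps every line of direction $v_\kappa$ to itself.

The graph $\mathcal T$ of the template has vertices $(\nu,i,f)$, $(a,f)$, and $(\mu,f)$. We call $f\in\Phi$ the *position* of the vertex. For $a=(\nu,\alpha)$, the vertex $(a,f)$ has one edge of each class. Its class-$i$ edge goes to $(\nu,i,\psi_{a,i}f)$, and its class-$\mu$ edge goes to $(\mu,\psi_{a,\mu}f)$.

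Call a tuple $(\nu,i,f,\mu)$ *isolated* if the following holds. Every nonbacktracking walk in $\mathcal T$ that starts at $(\nu,i,f)$, has at most $\ell$ edges, and uses a class other than $i$ and $\mu$, ends at a position outside the plane $f+\operatorname{span}(v_i,v_\mu)$.

**Lemma 4.1.** *Choose each $\psi_{a,\kappa}$ uniformly on each line, with all choices independent. With probability at least $1/2$, both of the following hold.*

(i) *At least $9/10$ of the tuples $(\nu,i,f,\mu)$ are isolated.*

(ii) *For all $\theta\in\Theta$, all types $a\ne a'$, and all $A,A'\subseteq\Phi$,*

$$\frac1J\sum_{j=1}^J\bigl|\psi_{a,(\theta,j)}A\cap\psi_{a',(\theta,j)}A'\bigr|\le\frac{|A||A'|}{q^3}+\epsilon q^3.$$

*Proof.* (i) Fix a tuple and let $\Pi$ be its plane. Forgetting positions maps $\mathcal T$ onto a base graph of maximum degree $2M$, of which $\mathcal T$ is a lift. At most $\ell(2M)^\ell$ nonbacktracking base walks of between 1 and $\ell$ edges start at $(\nu,i)$. Fix one, and reveal its lift from $(\nu,i,f)$ edge by edge.

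Say that a step of class $\kappa$ *fails* if it reaches a previously visited vertex, or if $\kappa\notin\{i,\mu\}$ and it reaches a position in $\Pi$. If no step has failed yet, the next edge is unrevealed. Its far end is then uniform among at least $q-\ell$ points of a line of direction $v_\kappa$. For $\kappa\notin\{i,\mu\}$, this line meets $\Pi$ in exactly one point. So the step fails with probability at most $(\ell+1)/(q-\ell)$.

Suppose no step fails and the walk uses a class outside $\{i,\mu\}$. After the last such step it is outside $\Pi$. The remaining steps are parallel to $\Pi$, so it ends outside $\Pi$. The tuple is therefore nonisolated with probability at most

$$\ell(2M)^\ell\cdot\frac{\ell(\ell+1)}{q-\ell}\le\frac1{40}.$$

By Markov's inequality, (i) fails with probability at most $1/4$.

(ii) Fix $\theta,a,a',A,A'$. Let $\Lambda_j$ be the operator that averages a function on $\Phi$ along lines of direction $v_{(\theta,j)}$. The $j$th summand has expectation

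$$\sum_{\text{lines }L}\frac{|A\cap L||A'\cap L|}{q}=\langle\Lambda_j\mathbf 1_A,\mathbf 1_{A'}\rangle.$$

The character of $\Phi$ indexed by $\xi$ is an eigenvector of $\Lambda_j$. Its eigenvalue is 1 if $\xi\cdot v_{(\theta,j)}=0$, and 0 otherwise. A nonzero $\xi$ is orthogonal to at most two of our directions. Hence $J^{-1}\sum_j\Lambda_j$ has norm at most $2/J$ on functions of mean zero. The left side of (ii) thus has expectation at most

$$|A||A'|/q^3+2q^3/J\le|A||A'|/q^3+\epsilon q^3/2.$$

The sum in (ii) splits, by $j$ and by line, into $Jq^2$ independent hypergeometric variables with at most $q$ draws each. By Hoeffding [17], each such variable $Z$ satisfies $\mathbf E\,e^{z(Z-\mathbf EZ)}\le e^{z^2q/8}$ for all real $z$. So the sum exceeds its mean by $\epsilon Jq^3/2$ with probability at most

$$\exp(-\epsilon^2Jq^3/2)=\exp(-4q^3).$$

There are at most $P^2(N|\Sigma|)^24^{q^3}\le q\,4^{q^3}$ choices of $\theta,a,a',A,A'$. Therefore (ii) fails with probability less than $1/4$. □

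We call a template *good* if it has both properties.

### 4.3. The instance

Besides $r$, the graph $G$ has three kinds of vertices:

- *sources* $(u,\nu,i,f)$;
- *junctions* $(u,\nu,\alpha,f)$;
- *collectors* $(\mu,w,\beta,\gamma,f)$.

Here $u\in U$, $w\in W$, $\beta\in\Sigma'$, and $\gamma\in\{0,\dots,H-1\}$. The other indices range as before.

A junction $(u,\nu,\alpha,f)$ has type $a=(\nu,\alpha)$ and one unit-length edge of each class. Its class-$i$ edge goes to the source $(u,\nu,i,\psi_{a,i}f)$. For $\mu=(\theta,j)$, its class-$\mu$ edge goes to the collector

$$\bigl(\mu,\ w,\ \pi_{uw}(\alpha),\ h_\theta(\alpha),\ \psi_{a,\mu}f\bigr),\qquad\text{where }w=g_{\theta,\nu}(u).$$

Every collector is joined to $r$ by an edge of length $\ell$.

There is one equally likely scenario for each triple $(i,\mu,\Pi)$, where $\Pi$ is a translate of $\operatorname{span}(v_i,v_\mu)$. Its terminals are the sources $(u,\nu,i,f)$ with $u\in U$, $\nu\in[N]$, and $f\in\Pi$. Their number is $s=|U|Nq^2$. The multipliers are

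$$\sigma_0=\frac1{|U|NMq^3},\qquad\delta_0=\frac1s,\qquad\sigma_k=\frac\ell s,\qquad\delta_k=\frac1{\ell s}.$$

Thus $\rho=\ell$, and the instance has size polynomial in $|U|\,\ell^\ell$.

**Proposition 4.1.** *Forgetting $u,w,\beta,\gamma$ maps each simple path of $G-r$ to a nonbacktracking walk of $\mathcal T$ with the same classes and positions.*

*Proof.* Edges map to edges, so it suffices to check that distinct edges at a vertex have distinct images. At a source they have distinct $\alpha$, and at a junction they have distinct classes. At a collector, the type of a neighbor determines both $u=g_{\theta,\nu}^{-1}(w)$ and the neighbor's position. So distinct neighbors have distinct types. □

### 4.4. The analysis

**Lemma 4.2.** *If the formula is satisfiable, then $\mathrm{OPT}\le6$ for every template. Moreover, some solution has $\mathrm{cost}_0=2$ and $\mathrm{cost}_k=4$ in every scenario.*

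*Proof.* Let $\lambda$ satisfy all edges. In the first stage, buy every edge at the junctions $(u,\nu,\lambda(u),f)$. These $2M|U|Nq^3$ edges cost 2.

In scenario $(i,\mu,\Pi)$, buy the root edges of all collectors $(\mu,w,\lambda(w),\gamma,f)$ with $f\in\Pi$. They cost $\sigma_k\ell|U|Hq^2=\ell^2H/N=1$.

Each terminal moves to its adjacent junction with label $\lambda(u)$, and then along that junction's class-$\mu$ edge. Both steps stay in $\Pi$, so it reaches a collector whose root edge was bought. The total routing cost is $s(2\delta_0+\ell\delta_k)=3$. □

For the converse, fix a solution in $G$. Call a terminal of scenario $(i,\mu,\Pi)$ *merged* if $E_0$ contains a simple path that starts there and has four edges, of classes $i,\mu,\mu,i$. Call a terminal $(u,\nu,i,f)$ *lonely* if it is not merged and $(\nu,i,f,\mu)$ is isolated.

**Lemma 4.3.** *If a fraction $\varphi$ of the terminals of scenario $k$ are lonely, then $\mathrm{cost}_k\ge\varphi\ell/2$.*

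*Proof.* For a lonely terminal $t$, let $B(t)$ be the set of vertices at distance less than $\ell/2$ from $t$ in $E_0$. This ball does not contain $r$.

We claim that the balls are disjoint. Otherwise $E_0$ contains a simple path of fewer than $\ell$ edges, avoiding $r$, between two lonely terminals. Both ends have positions in $\Pi$. By Proposition 4.1 and isolation, the path uses only classes $i$ and $\mu$. A junction has just one edge of each class, so the path begins with classes $i,\mu,\mu,i$. Its first vertex is then merged, a contradiction.

If the route of $t$ uses length at least $\ell/2$ of first-stage cable, it pays at least $\ell/(2s)$. Otherwise its first second-stage edge has an endpoint in $B(t)$. Every second-stage edge costs at least $\ell/s$ to build and meets at most two balls. So each lonely terminal accounts for at least $\ell/(2s)$. □

**Lemma 4.4.** *Suppose that the formula is unsatisfiable, the template is good, and $\mathrm{cost}_0\le\ell/10$. Then a uniform terminal of a uniform scenario is merged with probability at most $7/20$.*

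*Proof.* The experiment chooses $u,\nu,i,f$, and $\mu=(\theta,j)$ independently and uniformly. Put $w=g_{\theta,\nu}(u)$. For each $\nu'$ put $u_{\nu'}=g_{\theta,\nu'}^{-1}(w)$, so that $u_\nu=u$.

Let $A(u,\nu,i,\alpha)$ be the set of positions of junctions $(u,\nu,\alpha,\cdot)$ whose class-$i$ edge is in $E_0$. Define

$$x(u,\nu,i,\alpha)=|A(u,\nu,i,\alpha)|/q^3,\qquad X(u,\nu,i)=\sum_\alpha x(u,\nu,i,\alpha).$$

By the choice of $\sigma_0$, the average of $X$ is at most $\mathrm{cost}_0\le\ell/10$. Call $(u,\nu,i,\theta)$ *light* if

$$X(u,\nu,i)\le\ell\qquad\text{and}\qquad\sum_{\nu'}X(u_{\nu'},\nu',i)\le N\ell.$$

Each $u_{\nu'}$ is uniform and independent of $i$. By Markov's inequality, the tuple is light except with probability at most $1/5$.

Condition on $(u,\nu,i,\theta)$. A merging path passes through two junctions, of distinct types $a=(\nu,\alpha)$ and $a'=(\nu',\alpha')$. Because they share a collector,

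$$\pi_{uw}(\alpha)=\pi_{u_{\nu'}w}(\alpha')\qquad\text{and}\qquad h_\theta(\alpha)=h_\theta(\alpha'). \tag{2}$$

The position of that collector is $\psi_{a,\mu}\psi_{a,i}^{-1}f$, which is uniform for each $j$. It must lie in

$$\psi_{a,\mu}A(u,\nu,i,\alpha)\ \cap\ \psi_{a',\mu}A(u_{\nu'},\nu',i,\alpha').$$

By Lemma 4.1(ii), the conditional probability of merging is at most

$$\epsilon N|\Sigma|^2+\sum x(u,\nu,i,\alpha)\,x(u_{\nu'},\nu',i,\alpha'), \tag{3}$$

where the sum is over $\alpha,\nu',\alpha'$ that satisfy (2) and $a\ne a'$. The first term equals $1/20$. We bound the expectation of the sum, multiplied by the indicator of lightness, in two parts.

*Case (i): $\nu'=\nu$.* Here $u_{\nu'}=u$ and $\alpha'\ne\alpha$. The weights do not depend on $\theta$, and we need only consider $X(u,\nu,i)\le\ell$. By (F2), these terms contribute at most $2\ell^2/H=1/20$.

*Case (ii): $\nu'\ne\nu$.* Fix $i,\nu,\nu'$, and draw two independent random maps $\lambda,\lambda':U\to\Sigma$. Whenever $X(z,\nu,i)\le\ell$, let $\lambda(z)=\alpha$ with probability at least $x(z,\nu,i,\alpha)/\ell$. Whenever $X(z,\nu',i)\le N\ell$, let $\lambda'(z)=\alpha'$ with probability at least $x(z,\nu',i,\alpha')/(N\ell)$. Assign the remaining probability arbitrarily.

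The terms with this $\nu'$ contribute at most

$$N\ell^2\,\Pr\bigl[\pi_{uw}(\lambda(u))=\pi_{u_{\nu'}w}(\lambda'(u_{\nu'}))\bigr].$$

The vertex $w$ is uniform and independent of $\theta$. By (F1) and (1), the displayed probability is at most $4\eta$. Summing over $\nu'$ gives at most $4N^2\ell^2\eta=1/20$.

In total, the probability of merging is at most $1/5+3/20=7/20$. □

**Lemma 4.5.** *If the formula is unsatisfiable and the template is good, then $\mathrm{OPT}>\ell/10$.*

*Proof.* Suppose a solution costs at most $\ell/10$. By Lemmas 4.1(i) and 4.4, a random terminal is lonely with probability at least $1-1/10-7/20>1/2$. By Lemma 4.3, the expected second-stage cost exceeds $\ell/4$, a contradiction. □

**Theorem 4.2.**

(i) *There is a constant $c_0>0$ such that stochastic network design has no polynomial-time $(c_0\log n/\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log\log n)})$.*

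(ii) *For every fixed integer $\ell\ge60$, it is NP-hard to approximate the problem within $\ell/60$ on instances with $\rho=\ell$.*

*Proof.* Given a good template, Lemmas 4.2 and 4.5 show that an $(\ell/60)$-approximation decides satisfiability.

For fixed $\ell$, templates have constant size, so a good one can be found by exhaustive search. The reduction is then deterministic and polynomial, which proves (ii).

For (i), take $\ell=\lceil\log n_0\rceil$ and a random template. Then $|U|=n_0^{O(\log\ell)}=\ell^{O(\ell)}$. The reduction takes time $n_0^{O(\log\log n_0)}$. Also $\log n=O(\ell\log\ell)$, so $c_0\log n/\log\log n\le\ell/60$ for a suitable constant $c_0$.

The resulting test always accepts satisfiable formulas, and rejects unsatisfiable ones with constant probability. A rejection is therefore conclusive. After amplification, self-reduction finds a satisfying assignment with high probability when one exists. Repeating until we see a rejection or a verified assignment gives a zero-error algorithm. □

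## 5. LP rounding algorithms

We now match these bounds. Throughout this section we work in the metric closure.

### 5.1. Preliminaries

For a tree $T$ containing $r$, let $\operatorname{st}(S\mid T)$ be the least length of an edge set that connects every vertex of $S$ to $T$. We use two published results.

**Theorem 5.1** (Gupta et al. [15, Lemma 3.2, Theorems 3.1 and 5.1]). *For any explicit family $\mathcal S$ of vertex sets there is a polynomial-size linear system, whose variables include $y_0$ and $(y_S)_{S\in\mathcal S}$, with the following properties.*

(i) *For every tree $T\ni r$, it has a solution with $y_0=c(T)$ and $y_S=\operatorname{st}(S\mid T)$ for all $S$.*

(ii) *Any solution can be rounded in polynomial time to a tree $T\ni r$ and edge sets $F_S$ connecting $S$ to $T$, with $c(T)\le20y_0$ and $c(F_S)\le20y_S$ for all $S$.*

The system is (9)–(13) of [15], and the variables $y$ are the fractional lengths bought in the first stage and in each scenario.

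**Theorem 5.2** (Chechik and Wulff-Nilsen [4]). *For every integer $\tau\ge1$, a connected weighted graph on at most $n$ vertices has a polynomial-time computable subgraph that preserves all distances within a factor $3\tau$ and weighs $O(n^{1/\tau})$ times a minimum spanning tree.*

The next lemma is a form of the structural lemma of Dhamdhere et al. [6].

**Lemma 5.1.** *For every edge set $F$ there is a tree $T\ni r$ with $c(T)\le2c(F)$ such that $\operatorname{st}(S\mid T)\le2c(F')$ whenever $F\cup F'$ connects $S$ to $r$.*

*Proof.* Among connected subgraphs containing $r$, let $T$ maximize $c(T\cap F)-c(T\setminus F)$. The maximum is nonnegative, so $c(T)\le2c(F)$.

Let $K$ be the set of edges outside $T$ in the root component of $F\cup F'$. Then $K$ connects $S$ to $T$. Since $T\cup K$ is connected, maximality gives $c(K\cap F)\le c(K\setminus F)\le c(F')$. Thus $c(K)\le2c(F')$. Finally, replace $T$ by a spanning tree of itself. □

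We also need a variant of the construction of Khuller et al. [19], in which the root of a tree need not belong to the target set.

**Lemma 5.2.** *Let $F$ be a forest with a designated base vertex in each tree, and let $\emptyset\ne Q\subseteq V$. In polynomial time we can add edges of total length at most $2c(F)$ so that each vertex $a$ of $F$ has one of the following:*

(i) *a path of length at most $3d(a,Q)$ to $Q$;*

(ii) *a path of length at most $d(a,Q)$ to its base.*

*In particular, (i) always holds if all bases lie in $Q$.*

*Proof.* Walk around each tree in an Euler tour from its base, which is the initial *anchor*. On reaching $a$, compare $d(a,Q)$ with the length walked since the anchor was set. If the latter is larger, add an edge from $a$ to its nearest vertex of $Q$, and make $a$ the anchor. The added edges are paid for by disjoint parts of the tour.

A vertex that receives an edge satisfies (i). Any other vertex $a$ is within tour distance $d(a,Q)$ of the current anchor. If this is the initial anchor, then (ii) holds. Otherwise the anchor has an edge to $Q$ of length at most $2d(a,Q)$, and (i) holds. □

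We call this operation *augmenting $F$ toward $Q$*.

### 5.2. The linear program

For each scenario with $\delta_k<\delta_0$, we first compute a *backbone*. Apply Theorem 5.1 to the singletons of $S_k$, minimize $\sigma_ky_0+\delta_0\sum_{t\in S_k}y_{\{t\}}$, and round. Let $Q_k$ be the resulting tree, and put

$$Z_k=\sigma_kc(Q_k)+\delta_0\sum_{t\in S_k}d(t,Q_k).$$

Next take a new copy of the system of Theorem 5.1, for the family of all sets $S_k$ and all singletons. Add variables $b_0,\dots,b_m$ and the constraints

$$b_0\ge\sigma_0y_0/2,\qquad b_k\ge\sigma_ky_{S_k}/2,\qquad b_k\ge\min\{\delta_0,\delta_k\}\sum_{t\in S_k}d(t,r), \tag{4}$$

$$b_k\ge\frac{\delta_k}2\sum_{t\in S_k}y_{\{t\}}\quad\text{if }\delta_k\ge\delta_0,\qquad\qquad b_k\ge\frac{Z_k}{40}\quad\text{if }\delta_k<\delta_0. \tag{5}$$

**Lemma 5.3.** *For every solution of the network design instance, this program has a feasible point with $b_k=\mathrm{cost}_k$ for $k=0,\dots,m$.*

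*Proof.* Apply Lemma 5.1 to $F=E_0$, and take $y$ from the resulting tree. Then $y_0\le2c(E_0)$ and $y_{S_k}\le2c(E_k)$. Taking $F'$ to be the second-stage part of the route of $t$ gives $y_{\{t\}}\le2L^1_{k,t}$. Every route from $t$ has length at least $d(t,r)$. This verifies all constraints except the one involving $Z_k$.

For that one, apply Lemma 5.1 to $F=E_k$, with $F'$ the first-stage part of each route. We obtain a tree $Q\ni r$ with

$$\sigma_kc(Q)+\delta_0\sum_{t\in S_k}d(t,Q)\le2\,\mathrm{cost}_k.$$

Theorem 5.1 now gives $Z_k\le40\,\mathrm{cost}_k$. □

### 5.3. Rounding

**Lemma 5.4.** *From any feasible point of the program and any integer $\tau\ge1$, we can construct each of the following in polynomial time. The bounds on $\mathrm{cost}_k$ hold for all $k\ge1$.*

(a) *A solution with $\mathrm{cost}_0=O(n^{1/\tau})b_0$ and $\mathrm{cost}_k=O(\tau)b_k$.*

(b) *If $\rho<\infty$, a monotone solution with a first-stage tree, $\mathrm{cost}_0=O(1)b_0$, and $\mathrm{cost}_k=O(\rho)b_k$.*

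(c) *A random solution with a first-stage tree, $\mathbf E\,\mathrm{cost}_0=O(\log n)b_0$, and $\mathbf E\,\mathrm{cost}_k=O(\log n)b_k$.*

*Proof.* Round $y$ by Theorem 5.1. This gives a tree $T$ on a vertex set $R\ni r$, and edge sets $F_k$ connecting $S_k$ to $R$, with

$$\sigma_0c(T)\le40b_0,\qquad\sigma_kc(F_k)\le40b_k,\qquad d(t,R)\le20y_{\{t\}}.$$

Prune $F_k$ to a forest covering $S_k$ in which each tree contains exactly one vertex of $R$, its base.

(a) Let $E_0$ be the spanner of Theorem 5.2 for the metric on $R$. Its length is $O(n^{1/\tau})c(T)$.

*Case (i): $\delta_k\ge\delta_0$.* Let $E_k$ be $F_k$ augmented toward $R$. A terminal $t$ reaches some $a\in R$ within length $3d(t,R)$. Then $d(a,r)\le4d(t,r)$, and $t$ continues to $r$ in $E_0$. Hence

$$\mathrm{cost}_k\le3\sigma_kc(F_k)+3\delta_k\sum_{t\in S_k}d(t,R)+12\tau\delta_0\sum_{t\in S_k}d(t,r). \tag{6}$$

This is $O(\tau)b_k$ by (4) and (5).

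*Case (ii): $\delta_k<\delta_0$.* Give $Q_k$ the base $r$. Let $E_k$ be the union of three networks: $F_k$ augmented toward the vertices of $Q_k$; $Q_k$ augmented toward $R$; and $Q_k$ augmented toward $\{r\}$. Its length is at most $3c(F_k)+5c(Q_k)$.

Consider a terminal $t$, and put $D=d(t,Q_k)\le d(t,r)$. The first network takes $t$ either to $Q_k$ within length $3D$, or to a base $a\in R$ within length $D$.

In the latter event, let $w$ be the vertex of $Q_k$ nearest to $t$. Then $d(w,R)\le d(w,a)\le2D$. So the second network joins $w$ to some $a'\in R$ within length $6D$, and $d(a,a')\le8D$. Route $t$ to $a$, through $E_0$ to $a'$, and then to $w$. This uses at most $24\tau D$ of first-stage cable and $7D$ of second-stage cable.

In either event, $t$ has reached a vertex of $Q_k$ at distance at most $3D$ from itself. The third network takes it on to $r$ within length $3(d(t,r)+3D)\le12d(t,r)$. Therefore

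$$\mathrm{cost}_k\le3\sigma_kc(F_k)+24\tau Z_k+19\delta_k\sum_{t\in S_k}d(t,r)=O(\tau)b_k.$$

(b) Augment $T$ toward $\{r\}$, and let $E_0$ be a shortest-path tree from $r$ in the result. Then $c(E_0)\le3c(T)$, and distances to $r$ are stretched by at most 3. Treat every scenario as in Case (i). The routes are monotone, and (6) holds with $\tau=1$.

For $\delta_k\ge\delta_0$ this gives $O(1)b_k$. For $\delta_k<\delta_0$, use $d(t,R)\le d(t,r)$, the inequality $\delta_0\le\rho\delta_k$, and the last constraint of (4) to get $O(\rho)b_k$.

(c) By Fakcharoenphol et al. [8] and the Steiner point removal of Gupta [12], we can sample a spanning tree of the metric on $R$ in which every pair has expected stretch $O(\log n)$. Let this tree be $E_0$. Each of its edges lies on the $E_0$-path between the ends of some edge of $T$. Hence $\mathbf E\,c(E_0)=O(\log n)c(T)$.

Use the second stages of (a). The pairs of vertices joined through $E_0$ there do not depend on $E_0$. So the same bounds hold in expectation, with $O(\log n)$ in place of $\tau$. □

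**Theorem 5.3.** *Stochastic network design has a deterministic polynomial-time $O(\min\{\rho,\ \log n/\log\log n\})$-approximation. Moreover, some solution whose first stage is a tree containing $r$ costs $O(\min\{\rho,\log n\})\,\mathrm{OPT}$.*

*Proof.* Minimize $b_0+\sum_kp_kb_k$ over the program. By Lemma 5.3, the minimum is at most OPT. Apply Lemma 5.4 with $\tau=\lceil2\ln n/\ln\ln n\rceil$, so that $n^{1/\tau}\le\sqrt{\ln n}$. Parts (a) and (b) give the first claim, and parts (b) and (c) give the second. □

## 6. Risk-bounded network design

A risk-averse planner may impose budgets $\mathrm{cost}_k\le B_k$ for $k=0,\dots,m$. Gupta et al. [15, §5] meet such budgets within a constant factor, provided some monotone solution meets them. Since Lemma 5.4 bounds each cost separately, we can drop that proviso at an asymptotically optimal loss.

**Theorem 6.1.** *There is a polynomial-time algorithm that either certifies that no solution meets the budgets, or finds one exceeding each budget by a factor $O(\min\{\rho,\ \log n/\log\log n\})$. Both lower bounds of Theorem 4.2 apply to this factor, under the same assumptions.*

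*Proof.* Add the constraints $b_k\le B_k$ to the program. If it becomes infeasible, then no solution meets the budgets, by Lemma 5.3. Otherwise round as in Theorem 5.3.

For the lower bounds, take the instance of §4 with $B_0=2$ and $B_k=4$. If the formula is satisfiable, these budgets can be met, by Lemma 4.2. A solution exceeding each by a factor at most $\ell/60$ has total cost at most $\ell/10$. By Lemma 4.5, none exists if the formula is unsatisfiable and the template is good. □

## 7. Future work

The worst-case loss from a first-stage tree is determined only up to a factor $O(\log\log n)$ as a function of $n$. A deterministic construction of good templates in time $\ell^{O(\ell)}$ would replace ZPTIME by DTIME in Theorem 4.2(i). Finally, our lower bounds carry over to any larger number of stages, and it would be interesting to match them with a ratio independent of that number.
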